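# THE WORST-CASE COMPLEXITY OF TRIANGLE FIXING FOR $\ell_2$ METRIC NEARNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triangle fixing computes the metric nearest to a matrix of dissimilarities by sweeping repeatedly through the triangle inequalities. For $n$ points a sweep costs $\Theta(n^3)$ operations, and experiments have suggested that the whole computation scales in the same way. This paper determines the worst case for the unweighted $\ell_2$ problem. We show that $O(n^2/\varepsilon^2)$ sweeps reduce the distance to the solution by a factor $\varepsilon$, for every input and every order of the inequalities. Our main result is that the dependence on $n$ cannot be improved. We construct inputs with entries between 1 and 5 on which the algorithm, with its usual initialization and the lexicographic order, retains a constant fraction of its initial error for $\Omega(n^2)$ sweeps. Thus any sufficiently small fixed relative accuracy costs $\Theta(n^5)$ operations in the worst case.

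**Key words.** metric nearness, triangle fixing, Dykstra's algorithm, coordinate ascent, lower bounds

**AMS subject classifications.** 54E35, 65K05, 65Y20, 90C20

## 1. Introduction

Measured distances often violate the triangle inequality, and it is natural to correct them as little as possible. Brickell, Dhillon, Sra, and Tropp [3] formulated this task as the *metric nearness problem* and solved it by *triangle fixing*. Their algorithm visits one inequality at a time, changes three distances, and records the change in a dual variable so that it can be undone later.

How many sweeps through the inequalities does this take? Experiments in [3], on random inputs with up to 100 points, suggested a total cost of $O(n^3)$ for the $\ell_2$ problem. That would mean a bounded number of sweeps. A study of the convergence was left as future work [3, section 7.2]. The general theory of projection methods does not settle the matter, because its constants depend on the conditioning of the problem.

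Section 2 states our results, and section 3 proves the upper bound. Section 4 describes inputs on which the algorithm can be followed exactly, and section 5 uses them to prove the lower bound. Section 6 discusses variations, open problems, and related work. One estimate is deferred to the appendix.

**1.1. Contributions of this paper.** We prove an error bound that depends only on $n$, the number of sweeps, and the initial error. We then show that its dependence on $n$ is attained by the plainest implementation: three nested loops, with all dual variables starting at zero.

The initialization is the main difficulty. Our slowly decaying states have many large dual variables whose effects on one distance nearly cancel, and the input must lead the algorithm into such a state. It does so by keeping the initial error in oscillating distances and transferring it, a bounded amount at a time, over $\Theta(n)$ sweeps.

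## 2. Problem formulation

Let $n\ge3$. We identify a symmetric matrix having zero diagonal with its strict upper triangle, and $\|\cdot\|$ is the Euclidean norm. The triangle inequality $\tau=(i,k,j)$, with *middle* $k$ and *ends* $i,j$, has slack
$$s_\tau(X)=x_{ik}+x_{kj}-x_{ij}=\langle b_\tau,X\rangle .$$
Given a nonnegative matrix $D$, let $M$ be the nearest matrix whose slacks are all nonnegative. Put $R=\|D-M\|$.

Triangle fixing [3, Algorithm 3.1] starts from $X=D$ and $z=0$. A *visit* to $\tau$ performs
$$\theta=\max\{-s_\tau(X)/3,\,-z_\tau\},\qquad z_\tau\leftarrow z_\tau+\theta,\qquad X\leftarrow X+\theta b_\tau. \tag{2.1}$$
Thus $E=X-D$ always equals $\sum_\tau z_\tau b_\tau$. The new value of $z_\tau$ is the unique one for which
$$z_\tau\ge0,\qquad s_\tau(X)\ge0,\qquad z_\tau s_\tau(X)=0. \tag{2.2}$$
Moreover, $X=M$ if (2.2) holds for all $\tau$ at once, and a dual vector $z^*$ with this property exists.

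A *sweep* visits every inequality once, and $X^t$ is the matrix after $t$ sweeps. The *lexicographic order* takes the triples $i<j<k$ lexicographically, with the three inequalities of a triple in any order. We assume exact arithmetic and omit the stopping test.

**THEOREM 2.1 (upper bound).** *For every input and every $t\ge1$, with an arbitrary order in each sweep,*
$$\|X^t-M\|\le \frac{52\,n}{\sqrt t}\,\|D-M\|.$$

**THEOREM 2.2 (lower bound).** *There is a constant $c>0$ such that, for every sufficiently large $n$, some nonmetric input $D$ with off-diagonal entries in $[1,5]$ has the following property. Triangle fixing in the lexicographic order, started from $z=0$, satisfies*
$$\|X^t-M\|\ge c\,\|D-M\|\qquad\text{for all } 0\le t\le cn^2 .$$

Hence, for each fixed $\varepsilon\in(0,c)$, the worst-case number of lexicographic sweeps needed to reach error $\varepsilon R$ is $\Theta(n^2)$.

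## 3. An upper bound for all orders

For $z\ge0$, let $\ell_{ij}(z)$ be the sum of $z_\tau$ over all inequalities that involve the pair $ij$. Dual variables can cancel in $E$, but only to a limited extent.

**LEMMA 3.1 (cancellation).** *If $z\ge0$ and $E=\sum z_\tau b_\tau$, then $\|\ell(z)\|\le5\sqrt n\,\|E\|$.*

*Proof.* Let $p_{ki}$ be the sum of $z_\tau$ over the inequalities with middle $k$ and an end $i$. An inequality contributes $2z_\tau$ to the $k$th row sum of $E$ if its middle is $k$, and zero otherwise. Hence $\sum_i p_{ki}=\sum_i e_{ki}$. The matrix $P$ with entries $p_{ki}+p_{ik}$ therefore satisfies
$$\|P\|^2\le2\sum_k\Big(\sum_i p_{ki}\Big)^2\le4n\|E\|^2 .$$
Finally, $\ell(z)=2P-E$. □

*Proof of Theorem 2.1.* Let $\Gamma_t=\|X^t\|^2-\|M\|^2$. Since $\langle M,M-D\rangle=0$ and $\langle M,E\rangle\ge0$, we have
$$\Gamma_t=\|X^t-M\|^2+2\langle M,X^t-D\rangle\ge\|X^t-M\|^2,\qquad \Gamma_0=R^2 .$$
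Let $\hat s_\tau$ be the slack just after a visit to $\tau$. The visit lowers $\|X\|^2$ by $3\theta^2-2\theta\hat s_\tau$, which is at least $3\theta^2$ by (2.2). It follows that $\|X^t-D\|\le2R$ and
$$\sum_{\text{all visits}}3\theta^2\le R^2. \tag{3.1}$$

Fix sweep $t$, and let $\omega_{ij}$ be the sum of $|\theta|$ over its visits that involve $ij$. Each pair occurs in fewer than $3n$ inequalities, so
$$\|\omega\|^2\le3n(\Gamma_{t-1}-\Gamma_t). \tag{3.2}$$
The difference $|s_\tau(X^t)-\hat s_\tau|$ is at most the sum of $\omega$ over the three pairs of $\tau$. Also, (2.2) gives $\sum(z_\tau-z_\tau^*)\hat s_\tau\le0$. Therefore
$$\Gamma_t\le2\langle X^t,X^t-M\rangle\le2\sum_\tau(z_\tau-z^*_\tau)\big(s_\tau(X^t)-\hat s_\tau\big)\le2\langle\ell(z)+\ell(z^*),\omega\rangle .$$
Lemma 3.1 and (3.2) yield $\Gamma_t^2\le2700\,n^2R^2(\Gamma_{t-1}-\Gamma_t)$. If $\Gamma_t>0$, this implies
$$\frac1{\Gamma_t}-\frac1{\Gamma_{t-1}}\ge\frac1{2700\,n^2R^2+\Gamma_t}\ge\frac1{2701\,n^2R^2}.$$
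Summing over the sweeps proves the theorem. □

## 4. Spider inputs

**4.1. Joins and sinks.** A *spider* has a center $o$, which receives the first label. Its other points are divided into legs. Each leg has one *tip* and any number of *midpoints*, and $\bar p$ denotes the tip of the leg containing $p$. Each pair of tips has a real *demand* $V_{pq}$.

Let $S$ be large. For a tip $p$ with midpoints $v,v'$, set
$$d_{op}=2S,\qquad d_{ov}=d_{vp}=d_{vv'}=S.$$
For points $p,q$ on different legs, set
$$d_{pq}=d_{op}+d_{oq}+V_{\bar p\bar q}.$$
We call $u_p=e_{op}$ the *level* of $p$. Only two kinds of inequality will have nonzero dual variables.

1. The *join* of two tips is $(p,o,q)$. Its slack is $u_p+u_q+z-V_{pq}$, and increasing $z$ raises both levels.
2. The *sink* at a midpoint $v$ of $p$ is $(o,v,p)$. Its slack is $2z-u_p$, and increasing $z$ lowers $u_p$. We have $u_v=z$.

**LEMMA 4.1 (the other inequalities).** *Suppose that $z\ge0$ is supported on joins and sinks, and that all demands and entries of $E$ have absolute value at most $S/10$. Then every other inequality holds, except possibly $(v,o,q)$ with $v$ a midpoint and $q$ on another leg. That inequality holds if*
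$$u_q\ge V_{\bar v\bar q}. \tag{4.1}$$

*Proof.* When $V=0$ and $E=0$, every slack is at least $S$, with two exceptions. Either the middle is $o$ and the ends are on different legs, or the middle is a midpoint, one end is its tip, and the other end is off its leg. The perturbations change each slack by less than $S$, so only these cases matter.

Apart from joins and sinks, they are $(v,o,q)$ and $(\bar v,v,q)$ with $q$ on another leg. The first has slack $u_v+u_q-V_{\bar v\bar q}$, where $u_v\ge0$. The second has slack $e_{\bar vv}-e_{\bar vq}\ge0$. □

For fixed $p$, the lexicographic order visits the triples $\{o,p,q\}$ in increasing order of $q$. We say that $p$ *passes* the other points in that order. Condition (4.1) is needed only when $q$ passes $v$.

**4.2. Rows of sinks.** The *height* of a sink is $y=2z$. By (2.1), a visit changes the height and the level $u$ of the tip to
$$y'=\max\{(y+2u)/3,\,0\},\qquad u'=\min\{(y+2u)/3,\,u+y/2\}.$$
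In particular,
$$\min\{u,0\}\le u'\le y'\le\max\{u,y\},\qquad u'=y'\ \text{ if } y'>0. \tag{4.2}$$

A *floor* of a tip $p$ is a join, with demand $V$, to a new tip that is used for nothing else. Its slack is $2z-(V-u_p)$. Thus a floor behaves like a sink, with the *depth* $V-u_p$ in place of the level.

**LEMMA 4.2 (absorption).** *Suppose that a tip repeatedly passes sinks $1,2,\dots$, whose heights $y_l^t$ after pass $t$ start from $y_l^0=0$. Suppose that in pass $t$ it reaches sink $l$ with level at most $y_{l-1}^t+f_l^t$, where $y_0^t=0$ and $f_l^t\ge0$. Then*
$$y_l^t\le\sum_{l'\le l,\ t'\le t}f_{l'}^{t'}\,2^{t-t'}(4/5)^{l-l'} .$$
*The same holds for floors and depths.*

*Proof.* Call the right side $B$, and write $f=f_l^t$. By induction, $y_l^{t-1}\le\frac12(B-f)$ and $y_{l-1}^t\le\frac54(B-f)$. Hence $y_l^t\le(\frac16+\frac56)(B-f)+\frac23f\le B$. □

**4.3. Scripts and pulses.** We first write a *script*, which prescribes every dual variable in every sweep. We then choose the demands so that (2.2) holds after every visit. This proves that the algorithm follows the script.

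A *pulse* of size $\kappa$ is a join whose dual variable equals $\kappa$ in one sweep and zero in all others. It is *caught* in that sweep and *released* in the next. We define its demand to be the value of $u_p+u_q+\kappa$ just after the catch. Then (2.2) reduces to the condition
$$u_p+u_q\ge V_{pq}\quad\text{after its visit in every other sweep.} \tag{4.3}$$

Pulses in sweep 1 are easy to arrange. A *starter* for a tip $q$ consists of two new tips $q'$ and $q''$, with $q''$ placed directly after $q$. The join of $q$ and $q'$ is the pulse. The join of $q'$ and $q''$ has a large demand $V'$, so its dual variable is $(V'-\kappa)/3$ in sweep 1 and $V'/3$ afterward. From the time $q'$ first passes $q''$, its level is at least $(V'-\kappa)/3$.

If $\kappa$ and the levels of $q$ are bounded, a large constant $V'$ ensures (4.3). It also ensures (4.1) for $q'$ and the midpoints of $q$, provided that those midpoints come after $q''$.

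## 5. A slow input

The input has three parts. The *ring* is a tip with many sinks and floors, where error survives for $\Omega(n^2)$ sweeps. The *cells* fill the ring by sending it pulses at prescribed times. The *oscillators* carry initial error and drive the cells.

Let $m$ be large, and put $Q=200$ and $T=10^5m$. We will choose a constant $K$ and integers $h$ and $w$ proportional to $m$. All constants are independent of $m$.

A cell is a tip with $K$ sinks. There are layers $J=0,\dots,3m+1$, each with 12 cells. The center is followed by the points $q'$ of the starters of section 5.3, and then by three zones $Z_0,Z_1,Z_2$, indexed modulo 3.

Zone $Z_j$ contains 12 segments. Segment $l$ holds cell $l$ of every layer $J\equiv j$, in increasing order of $J$. The zone ends with the midpoints of all cells in layers $J\equiv j-1$. One more tip $k$, the *hub*, forms a thirteenth segment of $Z_1$. Other points will be inserted as they are introduced. For $1\le j\le m$, cell 1 of layer $3j$ is called *driver* $j$.

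In the script, all sinks and floors follow the rule (2.1). Any join that is not mentioned has $z=0$.

**5.1. The cells.** A *round* of a cell in layer $J$ is a passage through $Z_{J-1},Z_J,Z_{J+1}$. In a round it passes the preceding layer, then the next layer, and finally its own sinks.

Cells use two kinds of load. A *link* is a pulse of size $Q$ shared with another cell or with the hub. A *wall* is a group of consecutive pulses, placed outside the segments, whose total size is its *mass*. Section 5.3 supplies the other ends of these pulses. To *renew* some loads caught in the previous round is to catch a new wall, placed after all of them, with mass one less than their total.

A cell in layer $J\ge1$ has the following script.

1. In round $i=1,\dots,12$, it catches a link from cell $i$ of layer $J-1$. Links 1 to 6, and the walls that renew them, form the first group. Links 7 to 12 and their walls form the second.
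2. In rounds $2,\dots,14$, each group that had loads in the previous round is renewed. The new walls are placed as follows.
   - In round $i\le12$ they precede link $i$.
   - Through round 13, the wall of the first group precedes link 7.
   - The second group's wall in round 13 and both walls in round 14 lie at the beginning of $Z_{J+1}$. Of these three, the first group's wall comes first.
3. In round $14+i$, for $i=1,\dots,12$, it catches a link to cell $i$ of layer $J+1$. It then catches a wall directly after that segment. Together these two loads are one less than the total of the previous round. A driver does this once more, with a link to the hub.
4. After that, it catches nothing.

The last layer omits step 3. Cell $l$ of layer 0 catches a starter of size $12Q$ at the beginning of $Z_1$. It renews this load there $l-1$ times and then proceeds to step 3.

These schedules are consistent. The link from cell $i$ of layer $J-1$ to cell $l$ of layer $J$ is caught in sweep $T_J+i+l$, where $T_1=0$. The increment $T_{J+1}-T_J$ is 14 if $J\equiv1\pmod 3$. Otherwise it is 15, because a round then straddles two sweeps. In particular, driver $j$ catches its link to the hub in sweep
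$$t_j=44j+14,$$
and all cells have finished before sweep $T$.

**LEMMA 5.1 (levels of a cell).** *For large $K$, the level of a cell in layer $J$ has the following properties.*

(a) *It lies in $[-12Q,12Q]$ and is zero outside 28 consecutive rounds.*

(b) *It is at most $-3/4$ after the catch of any pulse of a wall.*

(c) *It is at least $-6Q-1$ throughout $Z_{J-1}$ and $Z_J$. It is at most $Q+1$ after the catch of an incoming link.*

(d) *After the visit to an outgoing link, it is at most $-10Q$ in the sweep of the catch and at least $-Q$ in every other sweep.*

*Proof.* The level equals the total of the current pulses minus the total dual variable of the sinks. It is nonnegative at the end of a round. This is clear if all sinks are empty, and otherwise it follows from (4.2). In the last round no pulse remains, so all sinks are empty and the level returns to zero.

There are at most 28 rounds, and in each the cell reaches its sinks with level at most $12Q$. By Lemma 4.2, a large $K$ makes every round end with level in $[0,1/4]$.

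Within a round, the release and renewal of a group first lower the level by the total of the group, and then restore all but one unit. Step 3 has the same net effect. This gives (a) and (b). A group totals at most $6Q$, and the first group is renewed before the second is released. This gives (c).

At most 56 units are lost over all rounds. The level after an outgoing catch is therefore at most $\frac14-(12Q-56)+Q\le-10Q$. In the next round that link is the first load released, which leaves the level at least $-Q$. In all other rounds the level at this position is at least $-2$. □

*Remarks.* A cell collects twelve small loads and then releases them together, which creates a deep dip in its level. The dip triggers the links to the next layer at full strength. This is why the signal does not fade from layer to layer.

**5.2. The ring.** The hub has $h$ floors of demand $-1$, placed in the first segment of $Z_0$. There are $K$ of them after each driver, and the rest are at the end of the segment. These floors and the drivers' links form the *inlet*. Let $F_t\ge0$ be the total of their dual variables after sweep $t$.

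After the twelfth segment of $Z_0$ we place the *ring*. It consists of $h$ pairs, each a sink of the hub followed by a floor of demand 0.

**LEMMA 5.2 (the inlet).** *Suppose that $K$, then $h/m$, then $m$ are sufficiently large. The level of the hub and the heights of its sinks and floors always lie in $[-Q-2,\,Q+1]$. Moreover,*
$$F_{t_j}\ge j\quad(1\le j\le m),\qquad F_t\le hm^{-4}\quad(t\ge T).$$

*Proof.* Put $\eta=m^{-4}$. We show by induction that, for $t\le T$, the hub enters the inlet with $|u_k|\le\eta$. Its depth is then negative. Hence Lemma 4.2 applies to the inlet with one term $f=Q$ for each released link, at floor $(i-1)K+1$ in sweep $t_i+1$.

Choose $K$ so that $\sum_{d\ge1}Q\,2^{44d}(4/5)^{dK-1}\le1$. Through sweep $t_j+1$, the links $i<j$ then contribute at most $(4/5)^d$ to the bound for floor $(j-1)K+d$, for every $d\ge0$. So the hub reaches driver $j$ with depth at most 1 in sweeps $t_j$ and $t_j+1$. By (4.2), all depths and heights in the inlet are at most $Q+1$, and so is the level.

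For large $h/m$, Lemma 4.2 bounds the height of the last floor by $\eta$. The hub thus enters the ring with level in $[-1-\eta,\,Q+1]$. In the ring, (4.2) shows that a floor cannot increase the positive part of the level, and a sink cannot increase its negative part. Lemma 4.2 therefore applies separately to the sinks and to the floors. For large $h/m$, the hub leaves the ring with $|u_k|\le\eta$. This completes the induction.

The increment $F_t-F_{t-1}$ is the change of level across the inlet, so it lies in $[-2,\,Q+2]$. In sweep $t_j$ the level after the link is at least $Q-2$, and the later floors hold dual variables totaling at most 2. The increment is then at least $Q-5$. Hence $F_{t_j}\ge j(Q-5)-2t_j\ge j$.

Now let $t_m+1<t\le T$. If $F_t>0$, then (4.2) shows that the hub leaves the inlet with level at most $-1$, so $F_t\le F_{t-1}-\frac12$. Since $F_{t_m+1}\le202\cdot59m$, the inlet becomes empty by sweep $T$.

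At that moment $u_k\ge-1-\eta$, the ring floors have heights at most $1+\eta$, and the inlet floors have heights at most $\eta$. Also, $u_k$ and the sink heights are at most $Q+1$. By (4.2), all later visits preserve these inequalities. □

**5.3. The oscillators.** Call the position of a wall a *slot*. Cells of layers $J\ge1$ with the same index and the same $J\bmod3$ share their slots. Thus there are boundedly many slots, and no cell uses a slot twice.

In each slot we put 32 oscillators, numbered $\nu=0,\dots,31$. An oscillator has $r=31w$ tips called *rows* and $w$ tips called *columns*. Each row is joined to each column, and every row and column has a starter.

*Epoch $t$* of a row is the time between its passages through the columns in sweeps $t$ and $t+1$. Epoch 0 begins when its starter is caught. A wall caught in sweep $t$ falls in epoch $t-1$ or $t$, according to whether its cell precedes or follows the slot. We assign it to the oscillator whose number is congruent to that epoch modulo 32.

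A wall of mass $\mu$ consists of pulses of size $\mu f(a)$ to the rows $a\le\delta w$. Here $\delta<1$ is a small constant and $\sum_a f(a)=1$. We take $f(a)$ proportional to $\phi(a/(\delta w))$, for a fixed smooth bump $\phi\ge0$ supported in $[0,1]$.

While row $a$ passes the columns in sweep $t$, its wall load is therefore $\mu_tf(a)$. The numbers $\mu_t$ are bounded, because boundedly many cells are active at once, and they vanish for $t>T$.

For an array $z^t(a,c)$, define
$$(Lz)^t(a,c)=z^t(a,c)+\sum_{c'\le c}z^t(a,c')+\sum_{c'>c}z^{t-1}(a,c')+\sum_{a'\le a}z^t(a',c)+\sum_{a'>a}z^{t-1}(a',c).$$
Apart from starters and walls, this is the value of $u_a+u_c+z$ after the join of $a$ and $c$ is visited in sweep $t$. We build the script from three terms.

*A constant term.* Let $\bar z=B/w$ for a large constant $B$. Give row $a$ a starter of size $(r-a)\bar z$, and column $c$ one of size $(w-c)\bar z$. In sweep 1 these replace exactly the terms that an initial array $z^0=\bar z$ would have contributed to $Lz$.

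*An oscillating term.* Put $\lambda=e^\gamma$, $\rho=e^{\gamma/r}$, and $\sigma=e^{(\gamma-2\pi \mathrm i)/w}$, so that $\rho^r=\sigma^w=\lambda$. Summing geometric series shows that $\Phi^t(a,c)=C\lambda^t\rho^a\sigma^c$ satisfies $L\Phi=0$ if
$$\frac1{1-\lambda^{-1}}+\frac1{1-\rho^{-1}}+\frac1{1-\sigma^{-1}}=0. \tag{5.1}$$
Near $\gamma_0=2\pi \mathrm i\cdot31/32$, the left side divided by $w$ equals
$$\frac{31}\gamma+\frac1{\gamma-2\pi \mathrm i}+O(1/w).$$
The main part has a simple zero at $\gamma_0$, so Rouché's theorem gives a root $\gamma=\gamma_0+O(1/w)$. We have $|\lambda|,|\rho|,|\sigma|\le1$, since otherwise all three terms of (5.1) would have positive real part. Choose $C$ so that
$$\sum_c\Phi^t(a,c)=-A\lambda^{t-\nu}\rho^a,\qquad\text{where } A=\frac{12Q+1}{1-\cos(\pi/16)}.$$
Then $|C|=O(A/w)$.

*The response to the walls.* Let $\zeta$ solve $(L\zeta)^t(a,c)=-\mu_tf(a)$ with $\zeta^0=0$. Lemma A.1 gives $|\zeta|=O(T^{1/2}w^{-3/2})$ at all times, with a constant depending on $\delta$.

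The script for $t\ge1$ is
$$z^t=z^*+\operatorname{Re}\Phi^t+\zeta^t,\qquad z^*=\bar z-\operatorname{Re}\Phi^0 .$$
Define the demands by $V=Lz^*$, regarding $z^*$ as constant in time. By linearity, every row–column join has zero slack after every visit. Put $\bar u_a=\sum_cz^*(a,c)$.

**LEMMA 5.3 (levels of a row).** *For suitable constants $\delta$, $B$, and $w/m$, the arrays $z^*$ and $z^t$, $t\ge1$, are positive with entries $O(1/m)$. In epoch $t$, each row $a\le\delta w$ satisfies*

(a) $u_a\ge\bar u_a-A-\frac14$;

(b) *$u_a\ge\bar u_a-A+12Q$, if $t\le T$ and $t\not\equiv\nu\pmod{32}$;*

(c) *$u_a\le\bar u_a-A+\frac14$, if $t\le T$, $t\equiv\nu\pmod{32}$, and its starter has been released.*

*Proof.* Choose $\delta$ so that $\lambda^{t-\nu}\rho^a$ is within $1/(8A)$ of $e^{-2\pi \mathrm i(t-\nu)/32}$ whenever $t,a\le\delta w$. Choose $w/m$ so large that $T\le\delta w$ and $w|\zeta|\le1/16$. A large $B\ge A$ gives positivity.

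In epoch $t\ge1$, the level equals $\bar u_a-A\operatorname{Re}(\lambda^{t-\nu}\rho^a)$ plus three terms. These are a row sum of $\zeta$, wall loads of size $O(1/w)$, and a nonnegative starter load if that has not yet been released. Also, $|\lambda^{t-\nu}\rho^a|\le1+O(1/w)$ for all $t$. This gives (a)–(c) for $t\ge1$.

In epoch 0 the level is at least $30B$, while $\bar u_a\le B+2A$. So (a) and (b) hold there too. □

**5.4. Verification of the script.** All scripted levels and dual variables are bounded by a constant. Give every unmentioned join a sufficiently negative constant demand, so that (2.2) and (4.1) hold for it. Then choose $S$ as Lemma 4.1 requires.

**LEMMA 5.4 (the run and its limit).** *Triangle fixing follows the script. Moreover, $R^2=O(m)$, and in $M$ every point of the ring has level zero.*

*Proof.* Sinks, floors, starters, and row–column joins satisfy (2.2) by construction. Condition (4.1) holds for starters by section 4.3. It holds for floors because their demands are nonpositive and their own tips have nonnegative levels. It remains to check links and walls.

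*Links.* By Lemmas 5.1 and 5.2, the demand of a link is at most
$$-10Q+(Q+1)+Q=-8Q+1.$$
In every other sweep the two levels sum to at least $-7Q-1$. This is (4.3).

For (4.1), note that a cell of layer $J$ passes the midpoints of the adjacent layers in $Z_{J-1}$ or $Z_J$. A driver passes the hub's midpoints in $Z_J$ as well. Its level there is at least $-6Q-1$, which exceeds the demand. The levels of the hub and of all midpoints always exceed the demand.

*Walls.* Walls are caught after the starters of the rows have been released. By Lemmas 5.1(b) and 5.3(c), a pulse to row $a$ has demand at most
$$-\tfrac34+\big(\bar u_a-A+\tfrac14\big)+O(1/m)\le\bar u_a-A-\tfrac14 .$$
Lemma 5.3(a) gives (4.1), and it gives (4.3) whenever the cell has level zero. Any other visit occurs within 27 sweeps of the catch. Then Lemmas 5.3(b) and 5.1(a) give (4.3).

Thus (2.2) holds after every visit. To find $M$, put $z^*$ on the oscillators, $V'/3$ on the joins of the points $q',q''$, and zero elsewhere. Cells and hub then have level zero, and row $a$ has level $\bar u_a$. The same bounds on the demands show that (2.2) holds for all inequalities at once. The matrix $M-D$ has $O(m)$ bounded entries and $O(m^2)$ entries of size $O(1/m)$, and its other entries vanish. □

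**5.5. Slow decay in the ring.** It remains to show that the error placed in the ring persists.

*Proof of Theorem 2.2.* Index the visit to pair $j$ in sweep $t$ by $i=j+h(t-1)$. Let $y_i^+$ and $y_i^-$ be the new heights of its sink and floor, and put $y_i=y_i^+-y_i^-$. Let $u_i$ be the level of the hub afterward. These quantities are zero for $i\le0$. Accounting for the changes of level gives
$$2(u_i-u_{i-1})+y_i-y_{i-h}=2g_i, \tag{5.2}$$
where $g_{1+h(t-1)}=F_t-F_{t-1}$ and all other $g_i$ vanish.

Let $\theta_i$ be the step taken at the floor. We claim that
$$|u_i-y_i|\le|\theta_i|. \tag{5.3}$$
By (2.2), $u_i-\theta_i\le y_i^+$ with equality if $y_i^+>0$, and $u_i\ge-y_i^-$ with equality if $y_i^->0$. If exactly one height is positive, (5.3) is immediate. If neither is positive, then $0\le u_i\le\theta_i$. If both are positive, then $|u_i-y_i|=y_i^+\le y_i^++y_i^-=|\theta_i|$.

Let $T\le t\le m^2$, and put
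$$\xi=e^{2\pi \mathrm i/(h+2)},\qquad\Psi=\sum_{h(t-1)<i\le ht}\xi^iy_i .$$
Multiply (5.2) by $\xi^i$ and sum over $1\le i\le ht$. We obtain
$$\xi^h\Psi=2\sum\xi^ig_i-2\xi^{ht+1}u_{ht}-(3-2\xi-\xi^h)\sum\xi^iy_i-2(1-\xi)\sum\xi^i(u_i-y_i).$$
The second term on the right is $O(1)$. Since $\xi^h=\xi^{-2}$, we have $3-2\xi-\xi^h=O(h^{-2})$, so the third term is $O(t/m)$. By (5.3), (3.1), and Lemma 5.4, the fourth is $O(h^{-1}\sqrt{ht}\,R)=O(\sqrt t)$.

For the first term, summation by parts gives
$$\sum\xi^ig_i=\xi(1-\xi^h)\sum_{t'\le t}F_{t'}\,\xi^{h(t'-1)}+F_t\,\xi^{ht+1}.$$
We may assume that $h\ge13T$. Then $\operatorname{Re}\xi^{h(t'-1)}\ge\frac12$ for $t'\le T$. By Lemma 5.2, the sum on the right has real part at least $m^2/4-o(1)$, and $F_t=o(1)$. Since $|1-\xi^h|\ge1/h$,
$$|\Psi|\ge\frac{m^2}{2h}-O\big(1+t/m+\sqrt t\big).$$
Thus $|\Psi|=\Omega(m)$ for $T\le t\le c_1m^2$, where $c_1>0$ is a small constant. The points of the ring have levels $y_i^\pm/2$ in $X^t$ and level zero in $M$. Consequently,
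$$\|X^t-M\|^2\ge\frac14\sum_{h(t-1)<i\le ht}y_i^2\ge\frac{|\Psi|^2}{4h}=\Omega(m).$$

For $2\le t\le T$, the same bound follows from Lemma 5.3(c), applied to an oscillator with $\nu\equiv t$. For $t=1$ it follows from the starter pulses of the rows $a\le w$, each of which changes an entry on which $M$ agrees with $D$. In particular $R>0$, and the case $t=0$ is trivial.

The construction has at most $C_0m$ points for a constant $C_0$. Given $n$, take $m=\lfloor n/C_0\rfloor$ and add unused tips. Since $R^2=O(m)$, the bound of the theorem follows. Dividing $D$ by $S$ scales the whole run and puts the entries in $[1,5]$. □

## 6. Discussion

For small fixed accuracy, the worst-case cost of triangle fixing exceeds the cost of one sweep by a factor $\Theta(n^2)$. Our constant $c$ is very small, and the inputs are highly structured. The result rules out a better general guarantee in terms of $n$. It does not conflict with the timings on random inputs in [3].

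**6.1. Variations.** The lower bound uses only the fact that each point passes the others in increasing order. It therefore also holds for the colexicographic order.

It has a consequence for stopping tests as well. By (3.2), $\sum_t\|X^t-X^{t-1}\|^2\le3nR^2$. On our input, one of the first $cn^2$ sweeps thus changes the matrix by only $O(R/\sqrt n)$ in the Euclidean norm, although the error is still at least $cR$.

**6.2. Open problems.** We have not determined the optimal dependence on $\varepsilon$. The number of sweeps needed on random inputs is also left open, as is the worst case for the $\ell_1$ and $\ell_p$ algorithms of [3].

**6.3. Related work.** Triangle fixing is an instance of the methods of Hildreth [7] and Dykstra [5]. These converge linearly on polyhedra [4, 8], with constants that depend on the problem. For general constraints, Dykstra's method can stall for arbitrarily long, even in the plane [1].

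The last step in the proof of Theorem 2.1 is the standard recursion for cyclic coordinate methods, as in Beck and Tetruashvili [2]. Lemma 3.1 takes the place of their dependence on the radius of a level set. Fan [6] bounds the total edge load of an optimal dual solution of the $\ell_1$ problem, in order to approximate sparse metric repair.

The closest lower bound is due to Sun and Ye [12]. They show that cyclic coordinate descent can be slower than its randomized version by a factor quadratic in the dimension. Their example is an unconstrained quadratic whose Hessian has equal off-diagonal entries; see also Lee and Wright [9]. A row of sinks has a Hessian of this form, so the slow mode of our ring is a sign-constrained relative of theirs. What is added here is a way to reach and sustain that mode from $z=0$, with all triangle inequalities present and with a constant fraction of the initial error.

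Veldt, Gleich, Wirth, and Saunderson [14] extend triangle fixing to clustering relaxations and develop a more robust stopping test. Ruggles, Veldt, and Gleich [10] give a parallel schedule and observe that the order affects the number of sweeps. Other solvers for metric nearness appear in [11, 13], and our lower bound does not apply to them.

## Appendix. The response of an oscillator

**LEMMA A.1 (small loads).** *Let $L$, $f$, and $r=31w$ be as in section 5.3. If $(L\zeta)^t(a,c)=-\mu_tf(a)$ and $\zeta^0=0$, then for all $t,a,c$,*
$$|\zeta^t(a,c)|\le C_1w^{-3/2}\Big(\sum_{t'}\mu_{t'}^2\Big)^{1/2},$$
*where $C_1$ depends only on $\phi$ and $\delta$.*

*Proof.* We identify sequences with power series in $\xi$, and $\|\cdot\|$ is the $\ell_2$ norm of the coefficients. Put $\zeta_c=\sum_{t,a}\zeta^t(a,c)\,\xi^{a+r(t-1)}$ and $W=1+\xi+\dots+\xi^{r-1}$. The equations become
$$(1+W)\zeta_c+\sum_{c'\le c}\zeta_{c'}+\xi^r\sum_{c'>c}\zeta_{c'}=-f\sum_t\mu_t\xi^{r(t-1)} .$$
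Subtracting consecutive equations gives $\zeta_c=Y\zeta_{c-1}$, where
$$\frac1{1-Y}=1+\frac1{1-\xi}+\frac1{1-\xi^r}. \tag{A.1}$$
The first equation then yields
$$\zeta_c=-Y^{c-1}Gf\sum_t\mu_t\xi^{r(t-1)},\qquad G=\frac{1-Y}{1-U},\qquad U=\xi^rY^w. \tag{A.2}$$

For $|\xi|<1$, the right side of (A.1) has real part at least 2. Hence $\operatorname{Re}(1-Y)\ge2|1-Y|^2$ and $1-|Y|^2\ge3|1-Y|^2$. In particular, $|Y|\le1$.

If $|U|\le\frac12$, then $|G|^2\le2\operatorname{Re}(1-Y)$. If $|U|>\frac12$, then
$$1-|U|^2\ge1-|Y|^{2w}\ge\tfrac{3w}4|1-Y|^2.$$
In both cases,
$$|G|^2\le\operatorname{Re}H,\qquad H=2(1-Y)+\frac2w\cdot\frac{1+U}{1-U}.$$

Let $g$ be supported on $r$ consecutive indices. The mean of $|g|^2\operatorname{Re}H$ over a circle about the origin depends only on $H$ modulo $\xi^r$. By (A.1),
$$H\equiv\frac{2(1-\xi)}{3-2\xi}+\frac2w\pmod{\xi^r}.$$
Letting the radius tend to 1 and using $|3-2\xi|\ge1$, we obtain
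$$\|Gg\|^2\le2\|g\|\,\|(1-\xi)g\|+\frac2w\|g\|^2 .$$

Smoothness of $\phi$ gives $\|(1-\xi)^jf\|=O(w^{-j-1/2})$ for $j=0,1,2$. Take $g=f$ and then $g=(1-\xi)f$. The sequence $\psi=Y^{c-1}Gf$ satisfies
$$\|\psi\|^2=O(w^{-2}),\qquad\|(1-\xi)\psi\|^2=O(w^{-4}).$$
Comparing each term of $\psi$ with the terms in its block of $r$ consecutive indices gives, for every $i$,
$$\sum_{t\in\mathbb Z}\psi(i-rt)^2\le\frac2r\|\psi\|^2+2r\|(1-\xi)\psi\|^2=O(w^{-3}).$$
The lemma now follows from (A.2) and the Cauchy–Schwarz inequality. □

## REFERENCES

[1] H. H. Bauschke, R. S. Burachik, D. B. Herman, and C. Y. Kaya, *On Dykstra's algorithm: Finite convergence, stalling, and the method of alternating projections*, arXiv:2001.06747, 2020.

[2] A. Beck and L. Tetruashvili, *On the convergence of block coordinate descent type methods*, SIAM J. Optim., 23 (2013), pp. 2037–2060.

[3] J. Brickell, I. S. Dhillon, S. Sra, and J. A. Tropp, *The metric nearness problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 375–396.

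[4] F. Deutsch and H. Hundal, *The rate of convergence of Dykstra's cyclic projections algorithm: The polyhedral case*, Numer. Funct. Anal. Optim., 15 (1994), pp. 537–565.

[5] R. L. Dykstra, *An algorithm for restricted least squares regression*, J. Amer. Statist. Assoc., 78 (1983), pp. 837–842.

[6] C. Fan, *Metric repair and testing via metric nearness*, arXiv:2612.20704, 2026.

[7] C. Hildreth, *A quadratic programming procedure*, Naval Res. Logist. Quart., 4 (1957), pp. 79–85.

[8] A. N. Iusem and A. R. De Pierro, *On the convergence properties of Hildreth's quadratic programming algorithm*, Math. Programming, 47 (1990), pp. 37–51.

[9] C.-P. Lee and S. J. Wright, *Random permutations fix a worst case for cyclic coordinate descent*, arXiv:1607.08320, 2016.

[10] C. Ruggles, N. Veldt, and D. F. Gleich, *A parallel projection method for metric constrained optimization*, arXiv:1901.10084, 2019.

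[11] R. Sonthalia and A. C. Gilbert, *Project and Forget: Solving large-scale metric constrained problems*, arXiv:2005.03853, 2020.

[12] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, arXiv:1604.07130, 2016.

[13] P. Tang, B. Jiang, and C. Wang, *An efficient algorithm for the $\ell_p$ norm based metric nearness problem*, arXiv:2211.01245, 2022.

[14] N. Veldt, D. F. Gleich, A. Wirth, and J. Saunderson, *A projection method for metric-constrained optimization*, arXiv:1806.01678, 2018.
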